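\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{hyperref}

\newcommand{\cube}{\{-1,1\}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rk}{\vec R^{\,k}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Dimension-free bounds for Riesz transforms of all orders\\ on the Hamming cube for $p\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the dimension-free estimate
\[
\big\|\Rk f\big\|_{L^p(\Omega;\,\ell^2)}
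\lesssim (p-1)\,k^{\frac14-\frac1{2p}}\log^2(ek)\,\|f\|_{L^p(\Omega)},
\qquad 2\le p<\infty,\quad k\ge1,
\]
with an absolute implied constant. Here $\Rk=\nabla^k\Delta^{-k/2}$ is the full tensor of Riesz transforms of order $k$ on $\Omega=\cube$ or $\Omega=\Z^n$, normalized to have norm one in $L^2$. The case $k=1$ is the known bound for the Riesz vector, whose iteration gives a constant of the form $(Cp)^k$. We also show that no dimension-free bound can have slower growth in $p$ or a smaller power of $k$. Whether a logarithmic factor is needed is left open.
\end{abstract}

\tableofcontents

\section{Introduction and main results}

Lust-Piquard \cite{LP98,LP04} proved that discrete Riesz vectors satisfy dimension-free $L^p$ estimates for $p\ge2$. Her noncommutative method was developed further by Junge--Mei--Parcet \cite{JMP18}. Recently Domelevo--Ivanisvili--Petermichl--Volberg \cite{DIPV26} found a Bellman function proof of
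\begin{equation}\label{eq:first}
\|\vec Rf\|_{L^p(\Omega;\ell^2)}\le C(p-1)\|f\|_{L^p(\Omega)},\qquad 2\le p<\infty,
\end{equation}
on $\cube$ and $\Z^n$, and showed that the order $p$ is optimal on the cube. D'Emilio \cite{DE26} lowered the constant on the cube to one asymptotic to $\sqrt{8/\pi}\,p$. For $1<p<2$ there is no dimension-free bound, by an example of Lamberton (see \cite{LP98}). Substitutes with $\Delta^{1/p}$ in place of $\Delta^{1/2}$ were obtained in \cite{XZ26,JLZZ26}.

The purpose of this paper is to extend \eqref{eq:first} to Riesz transforms of every order $k$ with no loss in the dependence on $p$. Iterating the Hilbert space valued form of a first order estimate gives $(Cp)^k$. We show that the true constant is linear in $p$ and grows like $k^{1/4-1/(2p)}$, up to logarithms of $k$.

We mention the closest results of higher order. Domelevo--Petermichl \cite{DP14} obtained the bound $p-1$, $p\ge 2$, for the discrete scalar operators $\sum_j\sigma_jR_jR_j^*$, $|\sigma_j|\le1$. On $\R^d$, dimension-free bounds for each fixed order go back to Duoandikoetxea--Rubio de Francia \cite{DR85}. The joint dependence on $p$ and on the order is known for powers of the complex Riesz transform in the plane, by Dragi\v cevi\'c--Petermichl--Volberg \cite{DPV06} and Carbonaro--Dragi\v cevi\'c--Kova\v c \cite{CDK23}. For the full discrete tensor we know of no earlier dimension-free bound that is linear in $p$ for every $k$, or polynomial in $k$ for some $p>2$.

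\subsection{Riesz transforms of order \texorpdfstring{$k$}{k} on the Hamming cube}

The cube carries the uniform probability measure. If $x^{(j)}$ is $x$ with its $j$-th sign reversed, set
\[
D_jf(x)=\frac{f(x)-f(x^{(j)})}2,\qquad \nabla=(D_1,\dots,D_n),\qquad \Delta=\nabla^*\nabla=\sum_{j=1}^nD_j.
\]
Negative powers of $\Delta$ always vanish on its kernel. With $R_j=\nabla_j\Delta^{-1/2}$, define
\begin{equation}\label{eq:def}
\Rk f\coloneqq\nabla^k\Delta^{-k/2}f,\qquad
|\Rk f|^2=\sum_{j_1,\dots,j_k}|R_{j_1}\cdots R_{j_k}f|^2 .
\end{equation}
The sum runs over all ordered $k$-tuples, with repetitions allowed.

\subsection{Riesz transforms of order \texorpdfstring{$k$}{k} on \texorpdfstring{$\Z^n$}{Zn}}

On $\Z^n$ with counting measure, let $\partial_jf(x)=f(x+e_j)-f(x)$ and
\[
\nabla=2^{-1/2}(\partial_1,\partial_1^*,\dots,\partial_n,\partial_n^*),\qquad
\Delta=\nabla^*\nabla=\sum_{j=1}^n\partial_j^*\partial_j .
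\]
We define $\Rk$ by \eqref{eq:def} again. The factor $2^{-1/2}$ is absent from \cite{DIPV26}. It ensures that $\Rk$ has norm one in $L^2$, as it does on the cube.

\subsection{Main theorem and its sharpness}

\begin{theorem}[Dimension-free boundedness in all orders for $p\ge2$]\label{thm:main}
There is an absolute constant $C$ such that, for $2\le p<\infty$, all integers $k,n\ge1$, $\Omega=\cube$ or $\Omega=\Z^n$, and all $f\in L^p(\Omega)$,
\[
\big\|\Rk f\big\|_{L^p(\Omega;\ell^2)}\le C\,(p+\log k)\,\log(ek)\,k^{\frac14-\frac1{2p}}\,\|f\|_{L^p(\Omega)}.
\]
\end{theorem}

In particular, by the triangle inequality in $L^{p/2}$, estimate \eqref{eq:first} survives when all higher orders are added to its left side:
\[
\Big\|\Big(\sum_{k\ge1}k^{-2}|\Rk f|^2\Big)^{1/2}\Big\|_{L^p(\Omega)}\le C(p-1)\|f\|_{L^p(\Omega)},\qquad 2\le p<\infty.
\]

\begin{theorem}[Sharpness in $p$ and $k$]\label{thm:sharp}
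Let $\Omega_n=\cube$ for all $n$, or $\Omega_n=\Z^n$ for all $n$. There is an absolute constant $c>0$ such that, for $2\le p<\infty$ and $k\ge1$,
\[
\sup_{n\ge1}\big\|\Rk\big\|_{L^p(\Omega_n)\to L^p(\Omega_n;\ell^2)}
\ge c\max\Big\{k^{\frac14-\frac1{2p}},\ p\,k^{\frac14-\frac1p}\Big\}.
\]
\end{theorem}

\begin{remark}
The upper and lower bounds differ by a factor of at most $C\log^2(ek)$, uniformly in $p$, and by at most $C\log(ek)$ when $p\ge\log k$. Thus the best dimension-free constant has order exactly $p$ for each fixed $k$, and is $k^{1/4-1/(2p)+o(1)}$ for each fixed $p\ge2$. We do not close the logarithmic gap, and for $k=1$ we do not improve the numerical constant of \cite{DE26}. By Lemma~\ref{lem:transfer}, the upper bound also holds for the Euclidean Riesz transforms on $\R^d$.
\end{remark}

The outer structure of the proof is that of \cite{DV06,DIPV26}: a weak representation, a Nazarov--Treil function \cite{NT96}, and symmetrization along edges. We combine it with the chaos expansion of the heat semigroup, which controls the \emph{sum} of the squared gradients of all orders. Keeping only one term of this sum would lead to the power $k^{3/4}$. The new steps, Lemma~\ref{lem:one} and Proposition~\ref{prop:weighted}, show in a weighted sense that the $k$-th term carries only a fraction of about $1/k$ of the sum.

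Throughout, $q=p/(p-1)$ and $\ell=\log(ek)$. The symbols $C$, $\lesssim$, $\simeq$ refer to absolute constants.

\section{Preliminary results}

\subsection{Reduction to finite groups}

Until Section~\ref{sec:sharp}, $\Omega$ is a finite abelian group and $\E$ is the average over $\Omega$. Given rates $\nu_a=\nu_{-a}\ge0$, $a\in\Omega$, put
\[
\nabla f(x)=\Big(\sqrt{\nu_a/2}\,\big(f(x+a)-f(x)\big)\Big)_{a\in\Omega},\qquad
\Delta f(x)=\nabla^*\nabla f(x)=\sum_a\nu_a\big(f(x)-f(x+a)\big).
\]
We prove Theorem~\ref{thm:main} for every such pair $(\Omega,\nu)$. Up to the sign of $\nabla$, the cube is the case $\Omega=(\Z/2\Z)^n$, $\nu_{e_j}=1/2$.

For $\Z^n$, take $f$ finitely supported and periodize it to $(\Z/M\Z)^n$, with $\nu_{\pm e_j}=1$. The transform of the periodization at a point $x$ is a Riemann sum for the Fourier integral defining $\Rk f(x)$. The integrand is bounded and is continuous away from the origin, so these sums converge as $M\to\infty$. Fatou's lemma and density then give the estimate on $\Z^n$.

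We use the operators
\[
H_s=e^{-s\Delta},\qquad Q=(1+\Delta)^{-1}=\int_0^\infty H_se^{-s}\,ds,\qquad
P_t=e^{-t\sqrt\Delta}=\int_0^\infty H_s\,h_t(s)\,ds,
\]
where $h_t(s)=\frac{t}{2\sqrt\pi}s^{-3/2}e^{-t^2/(4s)}$. They commute with $\nabla$ and are symmetric Markov operators: their kernels are symmetric and nonnegative, with row sums one. For such an operator $M$ we write
\[
\E_M\,\phi\coloneqq\E_x\sum_yM(x,y)\phi(x,y).
\]

\subsection{Iterated gradients of the heat semigroup}

Let $F$ be a function on $\Omega$ with values in a real Euclidean space. For $j\ge0$ set
\[
W_j^s(F)\coloneqq\frac{(2s)^j}{j!}|\nabla^jH_sF|^2,\qquad U_j(F)\coloneqq\int_0^\infty W_j^s(F)e^{-s}\,ds.
\]
At every point, $U_j(F)^{1/2}$ is a seminorm of $F$.

A quadratic expression in $F$ has \emph{symbol} $m$ if it equals $\sum_{\chi,\chi'}m(\chi,\chi')\,\widehat F(\chi)\cdot\widehat F(\chi')\,\chi\chi'$. Here $\chi,\chi'$ run over the characters and the dot product is bilinear. Let $\lambda,\lambda',\lambda''$ be the eigenvalues of $\Delta$ on $\chi,\chi',\chi\chi'$, and put
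\[
\gamma=\lambda+\lambda'-\lambda'',\qquad A=1+\lambda+\lambda'.
\]
Expanding $(\chi(a)-1)(\chi'(a)-1)$ gives $2\nabla\chi\cdot\nabla\chi'=\gamma\chi\chi'$. Since $|\nabla\chi|^2=\lambda$, we have $|\gamma|\le\lambda+\lambda'$. Moreover,
\begin{equation}\label{eq:symbols}
W_j^s\ \text{ has symbol }\ \frac{(s\gamma)^j}{j!}e^{-s(\lambda+\lambda')},\qquad
U_j\ \text{ has symbol }\ \frac{\gamma^j}{A^{j+1}}.
\end{equation}
The first identity below is the classical chaos expansion for a Poisson process; see \cite{Le95,LaP11}.

\begin{lemma}\label{lem:chaos}
For $s,t>0$ and $k\ge1$, the following hold pointwise:
\begin{gather}
\sum_{j\ge0}W_j^s(F)=H_s|F|^2,\qquad \sum_{j\ge0}U_j(F)=Q|F|^2,\label{eq:chaos}\\
k\,QU_{k-1}(F)\le Q^2|F|^2,\label{eq:smooth}\\
t|\nabla P_tF|\le(P_t|F|^2)^{1/2}.\label{eq:grad}
\end{gather}
\end{lemma}

\begin{proof}
The symbols of the $W_j^s$ sum to $e^{-s\lambda''}$, which gives \eqref{eq:chaos}. As $1+\lambda''=A-\gamma$, the symbol of $QU_{k-1}$ is $\sum_{j\ge k-1}\gamma^jA^{-j-2}$. Therefore
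\[
QU_{k-1}(F)=\sum_{j\ge k-1}\frac1{j+1}\int_0^\infty W_j^s(F)\,se^{-s}\,ds
\le\frac1k\int_0^\infty H_s|F|^2\,se^{-s}\,ds=\frac1kQ^2|F|^2.
\]
Finally, $2s|\nabla H_sF|^2\le H_s|F|^2$ by \eqref{eq:chaos}. Since $\int_0^\infty\frac{t^2}{2s}h_t(s)\,ds=1$, Cauchy--Schwarz gives \eqref{eq:grad}.
\end{proof}

\subsection{Weak representation of the Riesz transforms}

Fix $k\ge1$ and define
\[
K\coloneqq\int_0^\infty\frac{(2s)^{(k-1)/2}}{\sqrt{(k-1)!}}\nabla^{k-1}H_s\,e^{-s}\,ds
=\kappa_k\nabla^{k-1}(1+\Delta)^{-(k+1)/2}.
\]
The duplication formula gives $\kappa_k^2=\sqrt\pi\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)\simeq\sqrt k$. By Jensen's inequality,
\begin{equation}\label{eq:KU}
|KF|^2\le U_{k-1}(F).
\end{equation}
Let $K_t$ and $Q_t$ be the operators $K$ and $Q$ for the rates $kt^2\nu$. Thus $\nabla$ is replaced by $\sqrt k\,t\nabla$, and $\Delta$ by $kt^2\Delta$.

\begin{lemma}[Weak representation]\label{lem:weak}
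There is a number $c_k\gtrsim k^{-3/4}$ such that, for real $f$ and real $k$-tensor valued $g$,
\[
c_k\,\E\big(\Rk f\cdot g\big)=-\int_0^\infty\E\big(K_t\nabla P_tf\cdot\partial_tP_tg\big)\,t\,dt.
\]
\end{lemma}

\begin{proof}
We may assume $\Delta f=\lambda f$. Both sides vanish if $\lambda=0$. Otherwise move $\partial_tP_t$ to the first factor and substitute $u=t\sqrt\lambda$. This gives the identity with
\[
c_k=\kappa_k\int_0^\infty\Big(1+\frac1{ku^2}\Big)^{-(k-1)/2}\frac{ue^{-2u}}{1+ku^2}\,du.
\]
The integrand is $\gtrsim1/k$ on $[1,2]$.
\end{proof}

\subsection{The defect in Jensen's inequality}

From here through Section~\ref{sec:imbed} we assume $p\ge8$. For $G:\Omega\to(0,\infty)$ put
\[
\cD(G)\coloneqq\|G\|_q^q-\|Q^3G\|_q^q,\qquad L(x,y)\coloneqq\log\frac{G(x)}{QG(y)}.
\]
We write $\cD_t$ for the same defect with $Q_t$ in place of $Q$.

\begin{lemma}\label{lem:defect}
For $M\in\{Q,Q^3\}$ and every $F$,
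\begin{gather}
\E_Q\big[G(x)^q\min(L,p)\one_{\{L\ge1\}}\big]\lesssim p\,\cD(G),\label{eq:entropy}\\
\E\big[|F|^2(MG)^{2-q}\big]\lesssim\E\big[|F|^2G^{2-q}\big]+\|F\|_p^p+p\,\cD(G).\label{eq:change}
\end{gather}
\end{lemma}

\begin{proof}
Let $\delta(u,v)=u^q-v^q-qv^{q-1}(u-v)\ge0$. The linear term disappears on summing in $x$, so
\begin{equation}\label{eq:bregman}
\E_M\,\delta\big(G(x),MG(y)\big)=\|G\|_q^q-\|MG\|_q^q\le\cD(G).
\end{equation}
If $L=\log(u/v)\ge1$, then
\[
\delta(u,v)=q(q-1)u^q\int_0^Le^{-(q-1)r}(1-e^{-r})\,dr\gtrsim p^{-1}u^q\min(L,p),
\]
because the integrand is $\gtrsim1$ on $[1/2,p]$. This proves \eqref{eq:entropy}.

Next, the weighted arithmetic--geometric mean inequality gives
\[
\delta(u,v)-(q-1)(u^{q/2}-v^{q/2})^2=(2-q)u^q+2(q-1)(uv)^{q/2}-quv^{q-1}\ge0.
\]
Put $\varphi=G^{q/2}$ and $\psi=(MG)^{q/2}$. Since $0\le M\le1$ on $L^2$, polarization gives $4\E[\psi M\varphi]\le\|\varphi+\psi\|_2^2$. Hence, by \eqref{eq:bregman},
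\[
\|\varphi-\psi\|_2^2\le2\,\E_M\big(\varphi(x)-\psi(y)\big)^2\le2(p-1)\cD(G).
\]
As $2-q=q(1-2/p)$, we have $(MG)^{2-q}\le2G^{2-q}+2|\varphi-\psi|^{2(1-2/p)}$. Now \eqref{eq:change} follows from Young's inequality $|F|^2|\varphi-\psi|^{2(1-2/p)}\le|F|^p+|\varphi-\psi|^2$.
\end{proof}

\begin{lemma}[Summation over scales]\label{lem:scales}
We have $\displaystyle\int_0^\infty\cD_t(P_tG)\,\frac{dt}t\lesssim\ell\,\|G\|_q^q$.
\end{lemma}

\begin{proof}
Let $T=\frac32\sqrt k\,t$. Then
\[
\frac{h_T'(s)}{h_T(s)}=\frac{T^2}{4s^2}-\frac3{2s}\ge-\frac9{4T^2}=-\frac1{kt^2}.
\]
Thus $M=(1+kt^2\Delta)P_T=\int_0^\infty H_s\,(h_T+kt^2h_T')(s)\,ds$ is a symmetric Markov operator, and $P_{3T}=M^3Q_t^3$. The function $\phi(t)=\|P_tG\|_q^q$ is nonincreasing and $t+3T\le6\sqrt k\,t$. It follows that $\cD_t(P_tG)\le\phi(t)-\phi(6\sqrt k\,t)$. The integral of this difference against $dt/t$ is at most $\phi(0)\log(6\sqrt k)$.
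\end{proof}

\section{Bellman function}

We need only one branch of the Nazarov--Treil function \cite{NT96}, because we arrange that the variable $v$ dominates the other two. On the convex set
\[
\mathcal C=\big\{(u,v,w)\in\R\times\R\times\R^d:\ \sqrt{1+|w|^2}\le v,\ \ |u|\le v^{q-1}\big\}
\]
consider the smooth function
\[
B(u,v,w)\coloneqq v^q+\frac{q-1}5u^2v^{2-q}+(1+|w|^2)^{q/2}.
\]

\begin{proposition}\label{prop:B}
On $\mathcal C$ we have $0\le B\le3v^q$ and
\[
d^2B\ge\frac{q-1}5\big(v^{2-q}\,du^2+v^{q-2}|dw|^2\big).
\]
\end{proposition}

\begin{proof}
Each of the three terms of $B$ lies between $0$ and $v^q$. Since $|u|\le v^{q-1}$,
\begin{align*}
d^2(u^2v^{2-q})&=2v^{2-q}du^2+4(2-q)uv^{1-q}du\,dv-(2-q)(q-1)u^2v^{-q}dv^2\\
&\ge2v^{2-q}du^2-4|du||dv|-v^{q-2}dv^2\ \ge\ v^{2-q}du^2-5v^{q-2}dv^2.
\end{align*}
After multiplication by $(q-1)/5$, the negative term is absorbed by $d^2(v^q)=q(q-1)v^{q-2}dv^2$. The Hessian of the last term of $B$ is at least $q(q-1)(1+|w|^2)^{q/2-1}|dw|^2\ge(q-1)v^{q-2}|dw|^2$.
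\end{proof}

\section{Bellman energy and bilinear estimates}

\subsection{Dissipation of the Bellman energy}

\begin{lemma}\label{lem:energy}
Let $f:\Omega\to\R$ and $g:\Omega\to\R^d$ satisfy $\|f\|_p=\|g\|_q=1$. Put $G=1+|g|+|f|^{p-1}$ and $G_t=P_tG$. Then $\|G\|_q\le3$ and
\[
\int_0^\infty\E\big[G_t^{2-q}|\nabla P_tf|^2+G_t^{q-2}|\partial_tP_tg|^2\big]\,t\,dt\lesssim p.
\]
\end{lemma}

\begin{proof}
The bound on $\|G\|_q$ is the triangle inequality. The triple $(f,G,g)$ takes values in $\mathcal C$, and so does $V=P_t(f,G,g)$ by convexity. Let $b(t)=\E B(V)$ and $\delta_aV=V(\cdot+a)-V$. Using $\partial_t^2V=\Delta V$ and symmetrizing along edges as in \cite{DIPV26}, we get
\[
b''(t)=\E\big\langle d^2B(V)\partial_tV,\partial_tV\big\rangle
+\frac12\sum_a\nu_a\,\E\int_0^1\big\langle d^2B(V+\theta\delta_aV)\delta_aV,\delta_aV\big\rangle\,d\theta.
\]
For $v_0,v_1>0$ we have $\int_0^1((1-\theta)v_0+\theta v_1)^{2-q}d\theta\ge\frac12v_0^{2-q}$. Proposition~\ref{prop:B} therefore gives
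\[
b''(t)\ge\frac{q-1}{10}\,\E\big[G_t^{2-q}|\nabla P_tf|^2+G_t^{q-2}|\partial_tP_tg|^2\big].
\]
Since $\Omega$ is finite, $b'$ decays exponentially. Hence $\int_0^\infty b''(t)\,t\,dt=b(0)-b(\infty)\le27$.
\end{proof}

\subsection{Isolating one order}

The next lemma improves the bound $U_{k-1}(F)\le Q|F|^2$ by a factor $S/k$, at the price of an error that is exponentially small in $S$. The proof moves a contour outside the unit disc, in the spirit of the proof that Ritt's resolvent condition implies power boundedness \cite{NZ99}.

\begin{lemma}\label{lem:one}
For every $F$ and all integers $k,S\ge1$ there is a function $E\ge0$ on $\Omega$ such that
\[
k\,U_{k-1}(F)\le CS\,Q|F|^2+E,\qquad \|E\|_2\le Ce^{-S}\|F\|_4^2.
\]
If $S\ge k$, one can take $E=0$.
\end{lemma}

\begin{proof}
The case $S\ge k$ follows from \eqref{eq:chaos}. Assume $S<k$ and put $m=k-1\ge k/2$. Let $\Phi(z)$ be the quadratic expression in $F$ with symbol $(A-z\gamma)^{-1}$. It is a rational function of $z$. By \eqref{eq:symbols} and \eqref{eq:chaos},
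\begin{equation}\label{eq:disc}
\Phi(z)=\sum_{j\ge0}z^jU_j(F),\qquad|\Phi(z)|\le Q|F|^2\qquad(|z|\le1).
\end{equation}

\emph{Continuation across an arc.} Let $\alpha_0=\pi/3$, $\zeta=e^{i\alpha_0}$ and $z'=1-2\zeta(1-z)$. Then
\[
\zeta(A-z\gamma)=\zeta+\big(\zeta-\tfrac12\big)\lambda''+\tfrac12(\lambda+\lambda'-z'\gamma).
\]
The number $\zeta-\frac12$ is purely imaginary. If $|z'|\le1$, the right side thus has real part at least $1/2$. In that case $z$ is not a pole, and comparison of symbols shows that
\[
\Phi(z)=\zeta\int_0^\infty e^{-\zeta s}\,H_{(\zeta-1/2)s}\Big(\sum_{j\ge0}(z')^jW_j^{s/2}(F)\Big)\,ds.
\]
The operator $H_{(\zeta-1/2)s}$ is unitary on $L^2$, and the sum is bounded pointwise by $H_{s/2}|F|^2$. Consequently
\begin{equation}\label{eq:outside}
\|\Phi(z)\|_2\le2\|F\|_4^2\qquad(|z'|\le1).
\end{equation}

The set $\{|z'|\le1\}$ is the disc with center $\frac{\sqrt3}2e^{i\pi/6}$ and radius $\frac12$. For $z=e^{i\alpha}$ with $\alpha=\xi-i\eta$, it is given by
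\[
e^\eta+\tfrac12e^{-\eta}\le\sqrt3\cos(\xi-\pi/6).
\]
The left side is at most $\frac32+2\eta$ for $0\le\eta\le1$. By concavity, the right side is at least $\frac32+c\min(\xi,\alpha_0-\xi)$ on $[0,\alpha_0]$, with $c>0$. So for a small absolute $\eta_0>0$, estimate \eqref{eq:outside} holds at $z=e^{i\alpha}$ for all $\alpha$ in the closed triangle with vertices $0$, $\alpha_0/2-i\eta_0$, $\alpha_0$. Let $\Gamma$ be the path from $0$ to $\alpha_0$ along the two slanted sides. Fix an absolute $\varepsilon>0$ such that
\[
e\,\varepsilon\,|\alpha(\alpha_0-\alpha)|\le\tfrac12|\Im\alpha|\qquad(\alpha\in\Gamma).
\]
Note also that $\Re\big(\alpha(\alpha_0-\alpha)\big)\ge0$ on $\Gamma$.

\emph{An entire cutoff.} Put
\[
\Theta(\beta)=\int_0^\beta\frac{u^{S-1}e^{-u}}{(S-1)!}\,du,\qquad\theta(\alpha)=\Theta\big(\varepsilon m\,\alpha(\alpha_0-\alpha)\big).
\]
On $[0,\infty)$ the function $\Theta$ increases from $0$ to $1$, and $\int_0^\infty(1-\Theta)=S$. For $\Re\beta\ge0$ we have $|\Theta(\beta)|\le|\beta|^S/S!\le e^{-S}e^{e|\beta|}$. It follows that
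\begin{equation}\label{eq:cutoff}
\int_0^{\alpha_0}|1-\theta(\alpha)|\,d\alpha\lesssim\frac Sm,\qquad
|\theta(\alpha)e^{-im\alpha}|\le e^{-S}e^{-m|\Im\alpha|/2}\quad(\alpha\in\Gamma).
\end{equation}

\emph{Extraction of the coefficient.} The function $(1-|\alpha|/\alpha_0)_+$ has nonnegative Fourier transform and integral $\alpha_0$. All the $U_j(F)$ are nonnegative, so \eqref{eq:disc} gives
\[
\alpha_0U_m(F)\le2\Re\int_0^{\alpha_0}\Psi(\alpha)\,d\alpha,\qquad
\Psi(\alpha)=\Big(1-\frac\alpha{\alpha_0}\Big)\Phi(e^{i\alpha})e^{-im\alpha}.
\]
Split $\Psi=(1-\theta)\Psi+\theta\Psi$. By \eqref{eq:disc} and \eqref{eq:cutoff}, the first part contributes at most $C(S/m)Q|F|^2$. In the second part move the path to $\Gamma$, and set
\[
E=\frac{2k}{\alpha_0}\Big|\int_\Gamma\theta(\alpha)\Psi(\alpha)\,d\alpha\Big|.
\]
By \eqref{eq:outside} and \eqref{eq:cutoff}, $\|E\|_2\lesssim ke^{-S}\|F\|_4^2\int_\Gamma e^{-m|\Im\alpha|/2}|d\alpha|\lesssim e^{-S}\|F\|_4^2$.
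\end{proof}

\subsection{A weighted inequality at one scale}

We now choose $S$ according to the oscillation of the weight. Large values of $S$ are paid for by $\cD(G)$, which is summable over the scales.

\begin{proposition}\label{prop:weighted}
Let $p\ge8$, $G>0$ and $|F|\le G^{q-1}$. Then
\[
k\,\E\big[U_{k-1}(F)\,G^{2-q}\big]\lesssim\ell\,X,\qquad X\coloneqq\E\big[|F|^2G^{2-q}\big]+p\,\cD(G).
\]
\end{proposition}

\begin{proof}
Put $\rho=QG+|F|^{p-1}$. Then $|F|\le\rho^{q-1}$ and $\rho^{2-q}\le(QG)^{2-q}+|F|^{p-2}$. The hypothesis gives $|F|^p\le|F|^2G^{2-q}$, so by \eqref{eq:change}
\begin{equation}\label{eq:X}
\E\big[|F|^2\rho^{2-q}\big]+\E\big[|F|^2(Q^3G)^{2-q}\big]\lesssim X.
\end{equation}
Let $\cB$ be the set of $x$ with $\sum_yQ(x,y)\one_{\{L(x,y)\ge1\}}>1/2$. By \eqref{eq:entropy},
\begin{equation}\label{eq:bad}
\E[\one_\cB G^q]\lesssim X.
\end{equation}

Outside $\cB$ we have $G^{2-q}\le2e\,Q\big((QG)^{2-q}\big)$. The symmetry of $Q$, estimate \eqref{eq:smooth} and Jensen's inequality give
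\[
k\,\E\big[\one_{\cB^c}U_{k-1}(F)G^{2-q}\big]\le2e\,\E\big[(Q^2|F|^2)(QG)^{2-q}\big]
\le2e\,\E\big[|F|^2(Q^3G)^{2-q}\big]\lesssim X.
\]

Split $\cB$ into the sets $\cB_j=\cB\cap\{e^j\le G<e^{j+1}\}$, $j\in\Z$. Let $I\ge1$ be the least positive integer with $2^I\ge k$. For each $j$ put $d_j=j-\log\rho$ and write $F=\sum_{i=0}^IF_{j,i}$, where
\[
F_{j,0}=F\one_{\{d_j\le2\}},\qquad F_{j,i}=F\one_{\{2^i<d_j\le2^{i+1}\}}\quad(1\le i<I),\qquad F_{j,I}=F\one_{\{d_j>2^I\}}.
\]
Apply Lemma~\ref{lem:one} to $F_{j,i}$ with $S=2^{i+2}$. Call the error $E_{j,i}$, so that $E_{j,I}=0$. Since $U_{k-1}^{1/2}$ is a seminorm and $I+1\lesssim\ell$,
\[
k\,\E\big[\one_\cB U_{k-1}(F)G^{2-q}\big]\lesssim\ell\sum_{j\in\Z}\sum_{i=0}^I\E\Big[\one_{\cB_j}G^{2-q}\big(2^iQ|F_{j,i}|^2+E_{j,i}\big)\Big].
\]
It remains to bound the double sum by $CX$.

\emph{Main terms.} Those with $i=0$ add up to at most $\E[G^{2-q}Q|F|^2]\le\E[|F|^2(QG)^{2-q}]\lesssim X$. Now let $i\ge1$, $x\in\cB_j$ and $F_{j,i}(y)\ne0$. The number $r=\log(G(x)/\rho(y))$ satisfies $2^i<r\le L(x,y)$. Using $|F|\le\rho^{q-1}$, we obtain
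\[
2^iG(x)^{2-q}|F(y)|^2\le G(x)^q\,re^{-2(q-1)r}\le G(x)^q\min\big(L(x,y),p\big).
\]
Each pair $(x,y)$ occurs for at most one $(j,i)$. By \eqref{eq:entropy}, these terms add up to at most $Cp\,\cD(G)$.

\emph{Error terms.} Fix $i<I$. Since $2-q=\frac q2+\frac{4-3q}2$, Cauchy--Schwarz on $\Omega$ and then in $j$ gives
\[
\sum_j\E\big[\one_{\cB_j}G^{2-q}E_{j,i}\big]\lesssim e^{-2^{i+2}}
\Big(\sum_je^{jq}\,\E\one_{\cB_j}\Big)^{1/2}\Big(\sum_je^{j(4-3q)}\|F_{j,i}\|_4^4\Big)^{1/2}.
\]
The first sum on the right is $\lesssim X$ by \eqref{eq:bad}. In the second, $F_{j,i}(y)\ne0$ forces $j\le\log\rho(y)+2^{i+1}$. Also $4/7\le4-3q\le1$, because $p\ge8$. Summing a geometric series and using \eqref{eq:X},
\[
\sum_je^{j(4-3q)}\|F_{j,i}\|_4^4\lesssim e^{2^{i+1}}\E\big[|F|^4\rho^{4-3q}\big]
\le e^{2^{i+1}}\E\big[|F|^2\rho^{2-q}\big]\lesssim e^{2^{i+1}}X.
\]
The errors therefore contribute at most $C\sum_ie^{-3\cdot2^i}X\lesssim X$.
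\end{proof}

\subsection{Bilinear imbedding}\label{sec:imbed}

\begin{theorem}\label{thm:imbed}
For $p\ge8$, $f:\Omega\to\R$ and $g:\Omega\to\R^d$,
\[
\E\int_0^\infty|K_t\nabla P_tf|\,|\partial_tP_tg|\,t\,dt\lesssim\frac{p\,\ell}{\sqrt k}\,\|f\|_p\|g\|_q.
\]
\end{theorem}

\begin{proof}
Normalize $f,g$ and define $G_t$ as in Lemma~\ref{lem:energy}. By \eqref{eq:grad} and Jensen's inequality,
\[
t|\nabla P_tf|\le(P_t|f|^2)^{1/2}\le(P_t|f|^{p-1})^{q-1}\le G_t^{q-1}.
\]
Thus Proposition~\ref{prop:weighted} applies, for the rates $kt^2\nu$, to $F=t\nabla P_tf$ and the weight $G_t$. Use \eqref{eq:KU} and integrate against $dt/t$. Lemmas~\ref{lem:energy} and~\ref{lem:scales} give
\begin{align*}
k\int_0^\infty\E\big[G_t^{2-q}|K_t\nabla P_tf|^2\big]\,t\,dt
&\lesssim\ell\int_0^\infty\E\big[G_t^{2-q}|\nabla P_tf|^2\big]\,t\,dt+p\,\ell\int_0^\infty\cD_t(G_t)\frac{dt}t\\
&\lesssim p\,\ell^2.
\end{align*}
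Lemma~\ref{lem:energy} also gives $\int_0^\infty\E[G_t^{q-2}|\partial_tP_tg|^2]\,t\,dt\lesssim p$. Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Lemma~\ref{lem:weak}, Theorem~\ref{thm:imbed} and duality yield
\begin{equation}\label{eq:largep}
\|\Rk\|_{L^p\to L^p(\ell^2)}\lesssim k^{3/4}\cdot\frac{p\,\ell}{\sqrt k}=p\,\ell\,k^{1/4},\qquad p\ge8.
\end{equation}
This extends to complex functions by taking real and imaginary parts. Let $p_1=\max(8,\ell)$, so that $k^{1/(2p_1)}\le\sqrt e$. For $p\ge p_1$ the theorem follows directly from \eqref{eq:largep}.

For $2\le p<p_1$, interpolate between \eqref{eq:largep} at $p_1$ and the bound $1$ in $L^2$. The Riesz--Thorin parameter is $\vartheta=(1-2/p)/(1-2/p_1)$, and
\[
\frac\vartheta4=\frac14-\frac1{2p}+\frac\vartheta{2p_1}.
\]
Hence the norm is at most $(Cp_1\ell k^{1/4})^\vartheta\lesssim p_1\ell\,k^{1/4-1/(2p)}$. Since $p_1\lesssim p+\log k$, Theorem~\ref{thm:main} is proved. \qed

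\section{Sharpness of the dependence on \texorpdfstring{$p$ and $k$}{p and k}}\label{sec:sharp}

Fix $2\le p<\infty$ and $k\ge1$. Let $N$ be the supremum over $n$ of the $L^p$ norm of $\Rk$ on $\cube$, for complex functions. The two lower bounds come from two scaling limits of the cube: the Euclidean plane, and the line with a drift.

For $b\in\R^d$, let $d\mu_b=e^{-b\cdot x}dx$ and $\cL=-\sum_i\partial_{x_i}^2+b\cdot\nabla$. On $\R^d$ the symbol $\nabla$ denotes the usual gradient. Conjugation by $e^{b\cdot x/2}$ and the Fourier transform turn $\nabla$ into $i\xi+b/2$ and $\cL$ into $|i\xi+b/2|^2$. Hence $\nabla^k\cL^{-k/2}$ is an isometry on $L^2(\mu_b)$. For the same reason, $\cL^{k/2}C_c^\infty$ and $(1+\cL)^rC_c^\infty$, $r\in\mathbb N$, are dense in $L^2(\mu_b)$.

\begin{lemma}[Transference from the cube]\label{lem:transfer}
For every $d\ge1$, $b\in\R^d$ and $f\in C_c^\infty(\R^d)$,
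\[
\|\nabla^k\cL^{-k/2}f\|_{L^p(\mu_b;\ell^2)}\le N\|f\|_{L^p(\mu_b)}.
\]
\end{lemma}

\begin{proof}
We use an approximation argument of Trotter's type \cite{Tr58}. Divide the coordinates of $\{-1,1\}^{dM}$ into $d$ blocks $(x_{ij})_{j\le M}$. Put
\[
h=M^{-1/4},\qquad\omega=\frac{Mh^2}4,\qquad X_i=\frac h2\sum_{j=1}^Mx_{ij}-\omega b_i,\qquad Ju=u(X_1,\dots,X_d).
\]
For lattice values $\xi$ of $X_i$ in a bounded set, and $s=(\xi+\omega b_i)/h$,
\[
\frac{\mathbb P(X_i=\xi+h)}{\mathbb P(X_i=\xi)}=\frac{M/2-s}{M/2+s+1}=e^{-b_ih+O(h^2)}.
\]
We may therefore multiply the measure on the cube by a constant depending on $M$ so that $\int J\varphi\to\int\varphi\,d\mu_b$ for all $\varphi\in C_c(\R^d)$ as $M\to\infty$. This does not change operator norms.

Let $\Delta_M=\Delta/\omega$. Counting the positive and negative signs in each block gives $\Delta_MJu=J\cL_Mu$, where
\[
\cL_Mu(\xi)=\sum_{i=1}^d\Big[\frac{2u(\xi)-u(\xi+he_i)-u(\xi-he_i)}{h^2}
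+\Big(b_i+\frac{\xi_i}\omega\Big)\frac{u(\xi+he_i)-u(\xi-he_i)}{2h}\Big].
\]
By Taylor's formula, $\cL_M^ru\to\cL^ru$ in $C_c^\infty$ for $u\in C_c^\infty$ and $r\in\mathbb N$. Thus $\|\pi(\Delta_M)Ju-J\pi(\cL)u\|_2\to0$ for every polynomial $\pi$. We claim that
\begin{equation}\label{eq:trotter}
\|\psi(\Delta_M)Ju-Jf\|_2\longrightarrow\|\psi(\cL)u-f\|_{L^2(\mu_b)}\qquad(u,f\in C_c^\infty)
\end{equation}
for $\psi(\lambda)=\lambda^{k/2}$.

First let $\psi(\lambda)=\pi(\lambda)(1+\lambda)^{-r}$ with $\deg\pi\le r$. If $u=(1+\cL)^rw$ with $w\in C_c^\infty$, then $\psi(\Delta_M)Ju=J\pi(\cL)w+o(1)$ in $L^2$, which gives \eqref{eq:trotter}. Since $\psi$ is bounded, density extends this to all $u\in C_c^\infty$. By the Weierstrass theorem, \eqref{eq:trotter} then holds for every continuous $\psi$ on $[0,\infty)$ vanishing at infinity. Applying it to $\lambda^{k/2}(1+\lambda)^{-k}$ and to the function $(1+\cL)^ku$ proves the claim.

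Next fix $i_1,\dots,i_k\le d$. There are $M^k(1+o(1))$ ways to choose distinct coordinates, one from each of these blocks in order. For each choice, the corresponding entry of $\nabla^kJu$ is
\[
\pm(h/2)^k\big(\partial_{x_{i_1}}\cdots\partial_{x_{i_k}}u(X)+O(h)\big).
\]
Discarding the other entries, we get, uniformly on the cube,
\[
J|\nabla^ku|-o(1)\le\omega^{-k/2}|\nabla^kJu|\le|\Rk Jf|+\big|\Rk(\Delta_M^{k/2}Ju-Jf)\big|.
\]
Integrate against $J\varphi$, where $0\le\varphi\in C_c(\R^d)$, and let $M\to\infty$. With all norms taken with respect to $\mu_b$, this gives
\[
\int|\nabla^ku|\,\varphi\,d\mu_b\le N\|f\|_p\|\varphi\|_q+\|\cL^{k/2}u-f\|_2\|\varphi\|_2.
\]
Now let $\cL^{k/2}u\to f$ in $L^2(\mu_b)$. Then $\nabla^ku\to\nabla^k\cL^{-k/2}f$ in $L^2(\mu_b)$, and the supremum over $\varphi$ proves the lemma.
\end{proof}

\begin{lemma}[The plane]\label{lem:plane}
We have $N\gtrsim p\,k^{1/4-1/p}$.
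\end{lemma}

\begin{proof}
Take $d=2$ and $b=0$. Let $\mathcal R$ be the Fourier multiplier on $\R^2=\mathbb C$ with symbol $\bar\xi/|\xi|$. By \cite[Theorem 1.1]{CDK23},
\[
\|\mathcal R^l\|_{L^p\to L^p}\simeq(p-1)\,l^{1-2/p}\qquad(l\ge1,\ p\ge2).
\]
A constant unitary matrix takes the planar Riesz vector to $2^{-1/2}(\mathcal R,\mathcal R^{-1})$. Hence
\[
|\nabla^k\cL^{-k/2}f|^2=2^{-k}\sum_{j=0}^k\binom kj|\mathcal R^{k-2j}f|^2.
\]
Let $l=k-2j$ be the least integer $l\ge\sqrt k$ with the same parity as $k$. Then $2^{-k}\binom kj\gtrsim k^{-1/2}$ by Stirling's formula. Lemma~\ref{lem:transfer} gives $N\gtrsim k^{-1/4}\,p\,l^{1-2/p}\ge p\,k^{1/4-1/p}$.
\end{proof}

\begin{lemma}[The line with a drift]\label{lem:drift}
We have $N\gtrsim k^{1/4-1/(2p)}$.
\end{lemma}

\begin{proof}
Take $d=1$ and $b=1$. For $f\in C_c^\infty$ let $\tilde f(\sigma)=\int f(x)e^{-\sigma x}dx$. With principal branches,
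\[
\nabla^k\cL^{-k/2}f(x)=\frac1{2\pi i}\int_{\Re\sigma=1/2}\frac{\sigma^{k/2}}{(1-\sigma)^{k/2}}\,\tilde f(\sigma)e^{\sigma x}\,d\sigma.
\]
The quotient is holomorphic for $0<\Re\sigma<1$ and has modulus at most one for $0<\Re\sigma\le1/2$. Since $\tilde f$ decays rapidly on vertical strips, we can move the line to $\Re\sigma=1/p$. Writing $f=e^{x/p}\varphi$ in Lemma~\ref{lem:transfer}, we see that
\[
m(\xi)=(1/p+i\xi)^{k/2}(1/q-i\xi)^{-k/2}
\]
is a Fourier multiplier of $L^p(\R,dx)$ with norm at most $N$. The same is true of $m(\sqrt k\,\cdot)$. For $2\le\xi\le3$, expansion of the logarithm gives
\[
m(\sqrt k\,\xi)=i^k\Big(1-\frac i{p\sqrt k\,\xi}\Big)^{k/2}\Big(1+\frac i{q\sqrt k\,\xi}\Big)^{-k/2}
=i^k\exp\Big(-\frac{i\sqrt k}{2\xi}+r(\xi)\Big),\qquad|r|+|r'|\lesssim1.
\]
Fix a Schwartz function $\varphi_0\ne0$ with $\widehat\varphi_0$ supported in $[2,3]$, and define $\varphi$ by $\widehat\varphi=\widehat\varphi_0/m(\sqrt k\,\cdot)$. Plancherel's theorem gives $\|\varphi\|_2\lesssim1$. The phase $x\xi+\sqrt k/(2\xi)$ has second derivative $\simeq\sqrt k$ on $[2,3]$, so van der Corput's lemma gives $\|\varphi\|_\infty\lesssim k^{-1/4}$. Therefore
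\[
1\lesssim\|\varphi_0\|_p\le N\|\varphi\|_p\le N\|\varphi\|_2^{2/p}\|\varphi\|_\infty^{1-2/p}\lesssim Nk^{-\frac14+\frac1{2p}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Lemmas~\ref{lem:plane} and~\ref{lem:drift} prove the theorem for the cube. We pass to $\Z^n$ by de Leeuw's restriction argument \cite{dL65}.

At the cost of a factor $2$, it suffices to consider functions $f$ of mean zero on $\cube$. Lift $f$ to $\Z^n$ through $x\mapsto((-1)^{x_1},\dots,(-1)^{x_n})$. On such periodic functions $\partial_j=\partial_j^*=-2D_j$, so the two definitions of $|\Rk f|$ agree.

Let $\varphi\ne0$ be a Schwartz function on $\R^n$ with compactly supported Fourier transform, and put $\varphi_M=\varphi(\cdot/M)$. The Fourier transform of $\varphi_Mf$ is supported within $O(1/M)$ of $\{0,\pi\}^n\setminus\{0\}$, where the symbol of $\Rk$ is continuous. Hence $\Rk(\varphi_Mf)-\varphi_M\Rk f$ has $L^2$ norm $o(M^{n/2})$ and $L^\infty$ norm $o(1)$. Its $L^p$ norm is thus $o(M^{n/p})$, and
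\[
\lim_{M\to\infty}\frac{\|\Rk(\varphi_Mf)\|_{L^p(\Z^n;\ell^2)}}{\|\varphi_Mf\|_{L^p(\Z^n)}}
=\frac{\|\Rk f\|_{L^p(\cube;\ell^2)}}{\|f\|_{L^p(\cube)}}.
\]
The supremum of the norms on $\Z^n$ is therefore at least $N/2$.
\end{proof}

\end{document}
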